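# Learning signed linear effects models in polynomial time from a fixed design needs cubically many perturbations, unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A linear effects model (LEM) explains a phenotype as the sum of contributions of the genes that a perturbation reaches in a signaling network. Tiuryn and Szczurek proved that LEMs with contributions of either sign are identified by perturbing all sets of at most three of the $n$ genes. This takes about $n^3/6$ experiments. They suggested two alternatives: reporting the equivalence class left by a smaller design, and using the combinatorial perturbations caused by siRNA off-targets.

**Results:** We prove worst-case computational limits on both. Consider LEMs with contributions $\pm1$ and depth at most nine that are already determined uniquely by their $O(n^2)$ single and double perturbations. Unless NP = RP, recovering all these networks in polynomial time from a fixed design requires on the order of $n^3$ experiments, even without noise and whatever the number of genes targeted per experiment. Under the randomized exponential time hypothesis, recovery from at most $\gamma n^3$ non-adaptive experiments takes exponential time for some constant $\gamma>0$, even with a random design. The exponent three is optimal, and two rounds with $n^2$ experiments in total allow polynomial-time recovery from noise-free data. We also prove that fitting single and double perturbation data exactly is NP-complete, counting the fitting models is #P-complete, and deciding whether such data identify a given model is coNP-complete.

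**Supplementary information:** Complete proofs follow the references.

## 1 Introduction

Knocking down a signaling gene also inactivates the genes downstream of it. The measured phenotype therefore carries indirect information about the edges of the network. Anyone planning such a study needs enough experiments to single out the network, and also needs to be able to compute the network from the results. This paper shows that the second requirement can be much more expensive than the first.

Szczurek and Beerenwinkel (2016) introduced linear effects models with positive gene contributions and proved that single and double perturbations identify them. With exact data, computation is then easy: $b$ lies downstream of $a$ precisely when perturbing both has the same effect as perturbing $a$. Tiuryn and Szczurek (2019) allowed contributions of both signs, calling the resulting models enhanced LEMs. They found two six-gene models that agree on all single and double perturbations, and proved that triple perturbations always resolve such ambiguities. They inferred networks by exhaustive or greedy search, and named the need for all triples as an obstacle to larger applications.

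Their example leaves room for a natural hope. Perhaps triples matter only for ambiguous models, so that one could measure singles and pairs, list the fitting networks, and stop whenever the list has one entry. Here we show that this cannot be done in polynomial time unless NP = RP. Under the same assumption, it does not help to add any fixed design of $10^{-6}n^3$ experiments, of any sizes. The cubic order of the design of Tiuryn and Szczurek is thus optimal for efficient inference *even on models for which its triples are logically redundant*.

Hardness of structure learning is well known for Bayesian networks (Chickering *et al.*, 2004). Gross and Blüthgen (2020) studied identifiability and perturbation design for a different model, whose unknowns are interaction strengths. The response of a LEM is a sparse polynomial in Boolean variables, but the recent algorithms of Erginbas *et al.* (2026) for such polynomials are adaptive and assume that coefficients do not cancel. We know of no earlier computational lower bound for LEMs.

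Gaps between the data needed for learning and for efficient learning were first obtained from cryptographic or average-case assumptions (Decatur *et al.*, 2000; Daniely *et al.*, 2013). The closest work to ours is that of Blanc *et al.* (2025), who derived such gaps from worst-case assumptions for concept classes built for the purpose. We borrow their idea of simulating a learner by enumerating the few bits of a hidden witness that its data reveal. They asked whether their techniques extend to other settings. Our result concerns an existing model, and a learner that chooses its own experiments.

The main new ingredient is an encoding of an arbitrary Boolean formula in single and double perturbation data, such that the fitting LEMs correspond one-to-one to its satisfying assignments. The encoding is local enough to be hidden from a design with a small constant times $n^3$ experiments.

## 2 Enhanced linear effects models and their learners

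A *model* consists of a transitively closed directed acyclic graph on a set $V$ of $n$ genes, and nonzero real contributions $\beta_a$ for $a\in V$. Write $a\succeq b$ if $a=b$ or $a\to b$. Put

$$V_a=\{b:a\succeq b\},\qquad V_X=\bigcup_{a\in X}V_a,\qquad \beta(I)=\sum_{a\in I}\beta_a .$$

An *experiment* is a set $X\subseteq V$, and its mean *response* is $f(X)=\beta(V_X)$. We assume that responses are observed exactly, and return to Gaussian noise in Section 4.

A *leaf* is a gene with no outgoing edge. A set $I$ is *closed* if $V_I=I$. The *depth* of a model is the largest number of genes on a directed path. Proofs of all numbered results are in the Supplementary Material.

### 2.1 Single and double perturbation data

The responses to all experiments with one or two genes are called the *pair data*. They carry the same information as the symmetric matrix

$$\Lambda(a,b)=\beta(V_a\cap V_b)=f(\{a\})+f(\{b\})-f(\{a,b\}).\tag{1}$$

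This passage from unions to intersections is due to Tiuryn and Szczurek (2019, Proposition 1). A model *fits* a matrix $A$ if $\Lambda=A$. It is *pair-identifiable* if no other model on $V$, with any graph and any nonzero real contributions, has the same pair data.

**Proposition 1.** *Suppose that a model fits $A$.*

1. *If $a\succeq b$, then $A(a,b)=A(b,b)$.*
2. *If $\ell$ is a leaf, then $A(a,\ell)=\beta_\ell$ when $a\succeq\ell$, and $A(a,\ell)=0$ otherwise. The model with $\ell$ deleted fits the matrix with entries $A(a,b)-A(a,\ell)A(b,\ell)/A(\ell,\ell)$.*
3. *$A$ is nonsingular. Within the model, a set $I\subseteq V$ is determined by the numbers $\beta(I\cap V_a)$, $a\in V$.*

*Moreover, given a matrix and a linear order of the genes, at most one fitting model has all its edges pointing down that order. It can be found, or shown not to exist, in $O(n^3)$ arithmetic operations.*

### 2.2 Learning the network structure

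We first record the upper bounds against which our main result should be read.

**Theorem 1.** *Suppose that responses are exact.*

*(a) A pair-identifiable model of depth at most $d$ can be recovered from its pair data in $O(d^n n^3)$ arithmetic operations.*

*(b) Every model can be recovered in $O(n^3)$ arithmetic operations from its pair data and at most $\binom n2$ triple experiments, chosen after the pair data have been seen.*

Part (b) uses at most $n^2$ experiments in two rounds. It also applies to one round containing all singles, pairs and triples, and so makes the identifiability theorem of Tiuryn and Szczurek algorithmic. With all triples available, one could alternatively use tensor decomposition (Leurgans *et al.*, 1993).

### 2.3 Lower bounds for one round of experiments

Let $\mathcal P_n$ be the class of pair-identifiable models on $\{1,\dots,n\}$ with contributions $\pm1$ and depth at most nine.

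A *non-adaptive learner* is a randomized algorithm that, given $n$, lists at most $m(n)$ experiments of arbitrary sizes. It then receives their exact responses and, free of charge, all pair data. For every model in $\mathcal P_n$, it must output the correct graph with probability at least $2/3$. Its design is *fixed* if the list does not depend on its random choices. Its running time includes producing the list.

The *randomized exponential time hypothesis* (rETH) states that, for some $\eta>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\eta v})$.

**Theorem 2.**

*(a) Unless NP = RP, no polynomial-time non-adaptive learner with a fixed design has $m(n)\le 10^{-6}n^3$ for all large $n$.*

*(b) Unless NP = RP, no polynomial-time non-adaptive learner, with a fixed or random design, has $m(n)=O(n^{3-\varepsilon})$ for a constant $\varepsilon>0$.*

*(c) Under rETH, there are $\gamma,\delta>0$ such that no non-adaptive learner, with a fixed or random design, has $m(n)\le\gamma n^3$ for all large $n$ and running time $O(2^{\delta n})$.*

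Table 1 puts the two theorems together. On $\mathcal P_n$ one can have any two of a single round, quadratically many experiments and polynomial time. Unless NP = RP, one cannot have all three.

**Table 1.** Recovering every model in $\mathcal P_n$ from exact responses

| Rounds | Experiments | Time |
|---|---|---|
| 1 | $n(n+1)/2$ | $2^{O(n)}$ suffices |
| 1 | at most $\gamma n^3$, of any sizes | exponential, under rETH |
| 1 | about $n^3/6$ | polynomial suffices |
| 2 | at most $n^2$ | polynomial suffices |

## 3 Encoding formulas in single and double perturbation data

### 3.1 Towers and pins

A *$k$-tower* is a set of genes divided into $2k-1$ layers of two genes each. Of these layers, $k$ have sign $+1$ and $k-1$ have sign $-1$. Its matrix is

$$T_k(a,b)=\begin{cases}1-\sigma&\text{if $a\ne b$ lie in the same layer, of sign $\sigma$,}\\ 1&\text{otherwise.}\end{cases}\tag{2}$$

An *arrangement* orders the layers from bottom to top with signs $+,-,\dots,+$. It defines a model in which each gene contributes the sign of its layer and has edges to all genes in lower layers.

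**Example 1.** Take positive layers $\{1,2\}$ and $\{5,6\}$, and negative layer $\{3,4\}$. These are the contributions in the six-gene example of Tiuryn and Szczurek, which is the starting point of our construction. The two arrangements have the same pair data. The response to $\{1,5,6\}$ is $2$ if $\{5,6\}$ is on top, and $1$ otherwise. A 2-tower thus stores one bit that pair data do not show.

A *pin* is a set of three genes $r_1,r_2,r_3$ whose matrix has entries $\min(i,j)$.

**Proposition 2.** *The models that fit $T_k$ are exactly the arrangements. The only model that fits the matrix of a pin is the chain $r_3\succeq r_2\succeq r_1$ with all contributions $1$.*

The three positive layers of a 3-tower can appear in any order. The only restriction on their three cyclic comparisons is that they cannot all agree. A 3-tower therefore represents a not-all-equal (NAE) constraint. Obtaining hardness by coupling linear orders is a familiar idea (Opatrny, 1979; Bläsius and Rutter, 2016). The task here is to couple them through pair data that do not depend on the solution, and to exclude every unintended model.

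### 3.2 The construction

Let $\psi$ be a 3-CNF formula with $s\ge1$ clauses. We repeat literals if necessary so that every clause has three, and consider only variables that occur in $\psi$.

We first form a system $\Phi$ of NAE constraints. Give every occurrence of a variable its own copy. If a variable has copies $x_1,\dots,x_j$ with $j\ge2$, impose $\mathrm{NAE}(\neg x_i,x_{i+1},0)$ for all $i$, with indices modulo $j$. For each clause $l_1\vee l_2\vee l_3$, take a new variable $y$ and impose

$$\mathrm{NAE}(\neg l_1,y,0),\quad \mathrm{NAE}(\neg l_2,y,0),\quad \mathrm{NAE}(l_1,l_2,\neg y),\quad \mathrm{NAE}(y,l_3,0).\tag{3}$$

The *core* of the network has two parts.

- The *lower part* has a 3-tower $B_C$ for each constraint $C$. In it we mark one gene from each positive layer, $p_1,p_2,p_3$, and one from each negative layer, $q_1,q_2$. Put $p_4=p_1$.
- The *upper part* has a 2-tower $B_x$ for each variable $x$ of $\Phi$, with one positive layer designated the *true layer*. It also has a pin for each occurrence of the constant $0$, and one extra pin for each constraint.

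For $C=\mathrm{NAE}(t_1,t_2,t_3)$, certain genes $a$ receive an *anchor* $\alpha_C(a)\in B_C$, as follows.

1. Each gene of $B_C$ is its own anchor.
2. If $t_i=x$, the two genes in the true layer of $B_x$ have anchor $p_{i+1}$, and the other four have anchor $p_i$.
3. If $t_i=\neg x$, rule 2 applies with $p_i$ and $p_{i+1}$ exchanged.
4. If $t_i=0$, then in the corresponding pin $r_3$ has anchor $p_i$ and $r_2$ has anchor $p_{i+1}$.
5. In the extra pin of $C$, $r_3$ has anchor $q_2$ and $r_2$ has anchor $q_1$.

Let $U$ be the block-diagonal matrix formed by the matrices of the upper towers and pins, extended by zero to the core. For core genes $a,b$, define

$$A(a,b)=U(a,b)+\sum_C T_3\big(\alpha_C(a),\alpha_C(b)\big),\tag{4}$$

where a term is zero if either anchor is undefined.

Finally, add a set $W$ of *upstream genes* to bring the total to $n$. Let $\omega$ be twice the number of towers plus three times the number of pins. For distinct $w,w'\in W$ and a core gene $a$, put

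$$A(w,a)=A(a,w)=A(a,a),\qquad A(w,w')=\omega,\qquad A(w,w)=\omega+1.\tag{5}$$

**Theorem 3.** *The core has $N\le133s$ genes. For every $n\ge N$, the models that fit $A$ are in bijection with the satisfying assignments of $\psi$. All of them have contributions $\pm1$ and depth at most nine. The matrix, the bijection and its inverse are computable in time polynomial in $n$.*

### 3.3 Equivalence classes

Theorem 3 determines the complexity of working with the equivalence classes left by pair data.

**Theorem 4.** *Given integer pair data, deciding whether some model fits them exactly is NP-complete, and counting the fitting models is #P-complete. Deciding whether a given model with integer contributions is pair-identifiable is coNP-complete, even for contributions $\pm1$ and depth at most nine.*

In particular, unless NP = coNP, pair-identifiability has no characterization by short, efficiently checkable certificates.

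## 4 Application to larger designs and siRNA off-target screens

To obtain Theorem 2, we must control what larger experiments reveal about the models of Theorem 3. The *cell* $K_C$ of a constraint $C$ is the union of $B_C$ and all upper towers and pins that contain a gene with an anchor in $B_C$. An experiment $X$ *exposes* $C$ if $X$ lies inside the core and $|X\cap K_C|\ge3$.

**Proposition 3.** *Each cell has at most 31 genes and meets at most nine other cells. In the model corresponding to a solution of $\Phi$, the response $f(X)$ can be computed in polynomial time from $\Phi$, $X$ and the values of the variables in the constraints exposed by $X$.*

A small experiment is unlikely to hit one cell three times. A large one is likely to hit an upstream gene, which switches off the whole core. Consequently, if the core contains at most a quarter of the genes and the genes are labeled at random, an experiment of any size exposes a given constraint with probability $O(n^{-3})$. This is the source of the cubic bound.

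A screen whose on- and off-target sets are drawn from an efficiently samplable distribution, independently of the network, is a random design in the sense of Section 2.3. Parts (b) and (c) of Theorem 2 therefore apply to it, even if every off-target is predicted correctly.

The gap persists under independent Gaussian noise of fixed, known variance. The lower bounds hold because a learner given exact responses can add the noise itself. For the upper bounds, responses in $\mathcal P_n$ are integers. Averaging $O(\log n)$ replicates and rounding recovers all the required responses with high probability.

## 5 Discussion and conclusions

Triple perturbations serve two purposes in enhanced LEMs. They remove ambiguity, as Tiuryn and Szczurek showed, and they make inference tractable. Unless NP = RP, the second purpose alone forces a fixed design to have cubic size. This assumption is necessary: a fitting graph is an efficiently checkable certificate, so if NP = RP then pair data suffice for randomized polynomial-time recovery on $\mathcal P_n$.

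Our results concern exact recovery in the worst case, and do not say that typical biological networks are hard to learn. The construction relies on cancellation. If no nonempty set of contributions sums to zero and responses are exact, the simple edge test for positive models remains valid. We have not determined the best constant between $10^{-6}$ and $1/6$, or the smallest depth at which hardness occurs.

For planning studies, the results favor a second round of experiments. Measuring singles and pairs first, and then choosing at most one triple per pair, gives a quadratic design with efficient recovery of every model from exact responses.

## Supplementary Material

### S1 Proof of Proposition 1

If $a\succeq b$, then $V_b\subseteq V_a$, which gives item 1.

For a leaf $\ell$ we have $V_\ell=\{\ell\}$, which gives the stated values of $A(a,\ell)$. Deleting $\ell$ subtracts $\beta_\ell$ from exactly those entries $(a,b)$ with $a\succeq\ell$ and $b\succeq\ell$. This gives item 2.

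Let $Z(a,b)$ be $1$ if $a\succeq b$ and $0$ otherwise. In a topological order, $Z$ is triangular with unit diagonal. Hence $Z\,\mathrm{diag}(\beta)$ and $A=Z\,\mathrm{diag}(\beta)Z^{T}$ are invertible. The first of these matrices maps the indicator vector of $I$ to $(\beta(I\cap V_a))_{a\in V}$. This gives item 3.

For the last assertion, the lowest gene in the order must be a leaf. Item 2 determines its contribution, its incoming edges and the matrix of the remaining model. Iterating gives at most one candidate, at a cost of $O(n^2)$ operations per gene. We then check that the candidate is a model and fits the matrix. ∎

### S2 Proof of Theorem 1

(a) Try every map from $V$ to $\{1,\dots,d\}$. Order the genes by their values, breaking ties arbitrarily, and apply the last assertion of Proposition 1. The map that assigns to $a$ the number of genes on a longest path starting at $a$ yields the true model. By pair-identifiability, no map yields another fitting model.

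(b) Since $\Lambda$ is nonsingular, its rows are distinct. For each unordered pair of distinct genes $a,b$, choose a gene $g$ with $\Lambda(a,g)\ne\Lambda(b,g)$ and obtain $f(\{a,b,g\})$. Inclusion–exclusion then gives $\tau=\beta(V_a\cap V_b\cap V_g)$. Write $a\Rightarrow b$ if $\tau=\Lambda(b,g)$, and $b\Rightarrow a$ if $\tau=\Lambda(a,g)$. At most one of these holds, and $a\to b$ implies $a\Rightarrow b$.

Suppose that some leaves have been deleted in succession, and let $A'$ be the matrix of the remaining model. We claim that a remaining gene $a$ is a leaf of this model if and only if

$$b\Rightarrow a\quad\text{for every remaining }b\ne a\text{ with }A'(a,b)\ne0 .$$

If $a$ is a leaf, every such $b$ has $b\to a$, so the condition holds. Otherwise $a\to b$ for some leaf $b$ of the remaining model. Then $A'(a,b)=\beta_b\ne0$ and $a\Rightarrow b$, so the condition fails.

We can thus find a leaf, read off its contribution and incoming edges, and delete it, all in $O(n^2)$ operations. Repeating this recovers the model. ∎

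### S3 Proof of Proposition 2

In an arrangement, the contributions strictly below a layer of sign $\sigma$ sum to $1-\sigma$. Thus $\beta(V_a)=1$ for every $a$, and $\beta(V_a\cap V_b)=1-\sigma$ for the two genes of that layer. Genes in different layers have nested sets $V_a$, so their entry is $1$. Hence every arrangement fits $T_k$.

For the converse, let $R$ be a nonempty set of layers and let $\theta\in\{1,-1\}$. Let $A_{R,\theta}$ be the restriction of $T_k$ to $R$, with $1-\theta$ subtracted from every entry. Its entry at the two distinct genes of a layer of sign $\sigma$ is $\theta-\sigma$. All its other entries are $\theta$.

Suppose that a model fits $A_{R,\theta}$. Let $\ell$ be a leaf, in a layer $\{\ell,\ell'\}$ of sign $\sigma$. By Proposition 1(2), $\beta_\ell=\theta$ and every gene of the other layers has an edge to $\ell$. The entry $\theta-\sigma$ at $(\ell',\ell)$ must lie in $\{0,\theta\}$. Therefore $\sigma=\theta$, and $\ell'$ has no edge to $\ell$.

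Delete $\ell$. Every remaining entry in the row of $\ell'$ is still $\theta$, and every other diagonal entry becomes $0$. A leaf has a nonzero diagonal entry, so $\ell'$ is the only leaf of the remaining model. It has contribution $\theta$, and every gene of the other layers has an edge to it.

Deleting $\ell'$ as well leaves the matrix $A_{R',-\theta}$, where $R'$ consists of the other layers, because $2\theta$ has been subtracted from each of their entries. Induction starting from $T_k$, for which $\theta=1$, shows that the model is an arrangement.

For a pin, Proposition 1(1) allows $r_i\succeq r_j$ only when $i\ge j$. The stated chain fits, and the last assertion of Proposition 1 makes it unique. ∎

### S4 Proof of Theorem 3

We use two general observations.

*Blocks.* Suppose that a matrix is block-diagonal and has no zero diagonal entry. By Proposition 1(1), a fitting model has no edges between blocks. The fitting models are therefore exactly the disjoint unions of models that fit the blocks.

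*Stacking.* A model on a disjoint union $P\cup Q$ in which $P$ is closed is the same thing as a model on $P$, a model on $Q$, and closed sets $I_u\subseteq P$ for $u\in Q$ such that

$$u\succeq v\ \Longrightarrow\ I_u\supseteq I_v\qquad(u,v\in Q).\tag{6}$$

Here $I_u=V_u\cap P$. Closedness and (6) express transitivity. If $\Lambda_P$ and $\Lambda_Q$ are the matrices of the two smaller models, then for $a,b\in P$ and $u,v\in Q$,

$$\Lambda(a,b)=\Lambda_P(a,b),\quad \Lambda(u,a)=\beta(I_u\cap V_a),\quad \Lambda(u,v)=\Lambda_Q(u,v)+\beta(I_u\cap I_v).\tag{7}$$

**Step 1: the constraint system.** The constraint $\mathrm{NAE}(l,l',0)$ is equivalent to $l\vee l'$. The cyclic constraints therefore make all copies of a variable equal. The first three constraints in (3) hold exactly when $y=l_1\vee l_2$, and the fourth then expresses the clause. So the solutions of $\Phi$ are in bijection with the satisfying assignments of $\psi$.

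The variables within each constraint are distinct, so the anchors are well defined. Each variable occurs in between one and four constraints. There are $4s$ variables, at most $7s$ constraints and at most $6s$ occurrences of $0$. Hence

$$N\le10\cdot7s+6\cdot4s+3\cdot13s=133s .$$

**Step 2: the lower part is closed.** Assume for now that $W$ is empty. Let $P$ be the lower part and $Q$ the upper part. We check that $A(a,u)<A(u,u)$ for all $a\in P$ and $u\in Q$.

- If $u$ is in a variable tower, its anchors lie in positive layers. Thus $A(a,u)\le1$, whereas $A(u,u)\ge2$.
- If $u$ is the gene $r_1$ of a pin, then $A(a,u)=0$ and $A(u,u)=1$.
- If $u$ is the gene $r_2$ or $r_3$ of a pin, then $A(a,u)\le2$ and $A(u,u)\ge3$.

By Proposition 1(1), $P$ is closed in every fitting model. By the observation on blocks and Proposition 2, the model on $P$ is a disjoint union of arrangements of the towers $B_C$.

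**Step 3: the edges between the parts are forced.** Fix any such union of arrangements. For $u\in Q$, put $J_u=\bigcup_C V_{\alpha_C(u)}$, taking the union over the anchors that are defined. Different anchors of $u$ lie in different towers, so (4) gives

$$\beta(J_u\cap V_a)=A(u,a),\qquad \beta(J_u\cap J_v)=A(u,v)-U(u,v)$$

for $a\in P$ and $u,v\in Q$. Compare this with (7). By Proposition 1(3), applied to the model on $P$, a stacked model fits $A$ if and only if $I_u=J_u$ for all $u$ and the model on $Q$ fits the restriction of $U$ to $Q$. The latter condition means that the model on $Q$ is a disjoint union of arrangements and pin chains.

Thus the fitting models correspond exactly to those choices of arrangements of all towers for which the sets $J_u$ satisfy (6).

**Step 4: condition (6) expresses $\Phi$.** Call $x$ true when the true layer of $B_x$ is on top. This identifies the two arrangements of $B_x$ with the two values of $x$. The inclusions in (6) can be checked separately in each $B_C$. By anchor rules 2–5, they say precisely that:

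- $p_{i+1}$ lies above $p_i$ if $t_i$ is true, and below $p_i$ if $t_i$ is false, for $i=1,2,3$;
- $q_2$ lies above $q_1$.

The six orders of $p_1,p_2,p_3$ give each of the six nonconstant patterns of $(t_1,t_2,t_3)$ exactly once. So $B_C$ has exactly one admissible arrangement if $C$ is satisfied, and none otherwise. This proves the bijection when $W$ is empty. The resulting models have contributions $\pm1$, depth at most $5+3=8$, and total contribution $\omega$.

**Step 5: the upstream genes.** For a core gene $a$ we have $A(a,a)\le5\le\omega$. Hence $A(a,w)<A(w,w)$ for $w\in W$, and the core is closed in every fitting model.

Apply stacking again, now with the core below $W$. By (5) and Proposition 1(3), each $I_w$ is the whole core. By (7), the model on $W$ fits the identity matrix, so it has no edges and all its contributions are $1$. Conversely, this extension of any fitting core model fits $A$. It adds at most one to the depth.

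All the constructions are explicit and take polynomial time. The assignment is read from the graph by checking which layer is on top in each $B_x$. ∎

### S5 Proof of Theorem 4

Given a graph, the responses to single perturbations determine $\beta$ through a triangular system with unit diagonal. We can check in polynomial time whether the result is a model that fits the data. Each fitting model therefore has exactly one certificate, its graph. This puts the three problems in NP, #P and coNP, respectively. Theorem 3 and (1) reduce 3-SAT and its counting version to the first two.

For the third, take a 3-CNF formula $\psi$ on $x_1,\dots,x_v$. Add a new variable $z$ as a disjunct to every clause, and add the clauses $\neg z\vee\neg x_i$ for all $i$. The new formula has the known solution $z=1$, $x_1=\dots=x_v=0$. Its other solutions have $z=0$ and satisfy $\psi$.

In each clause with four literals, replace two of them by a new variable constrained to equal their disjunction. This gives a 3-CNF formula with the same number of solutions. Apply Theorem 3 with $n=N$, and output the model of the known solution. That model is pair-identifiable exactly when $\psi$ is unsatisfiable. ∎

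### S6 Proof of Proposition 3

A cell consists of ten lower genes, three upper components with at most six genes each, and the extra pin. It therefore has at most 31 genes. Two cells meet only if their constraints share a variable. A constraint has at most three variables, each occurring in at most three other constraints, so a cell meets at most nine others.

If $X$ meets $W$, then $f(X)=\omega+|X\cap W|$. Otherwise, we compute $\beta(V_X\cap B)$ for every tower or pin $B$ and add the results.

- For $B=B_C$, the set $V_X\cap B$ is the union of the sets $V_{\alpha_C(a)}$ over those $a\in X\cap K_C$ with a defined anchor. If $C$ is not exposed, there are at most two such sets, and $T_3$ gives the contribution of their union by (1). If $C$ is exposed, the supplied values determine the arrangement of $B_C$.
- For $B=B_x$, the set $V_X\cap B$ is generated inside $B$ by $X\cap B$. If $|X\cap B|\le2$, then $T_2$ gives its contribution. Otherwise $X$ exposes a constraint containing $x$, so the arrangement of $B_x$ is known.
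- For a pin $B$, the set $V_X\cap B$ is generated by $X\cap B$ in a known chain. ∎

### S7 Proof of Theorem 2

Say that a randomized algorithm *solves unique instances* if, on every 3-CNF formula with exactly one satisfying assignment, it finds that assignment with probability at least $1/2$. We use three published results.

**(F1)** If a polynomial-time algorithm solves unique instances, then NP = RP (Valiant and Vazirani, 1986).

**(F2)** Under rETH, there is $\eta_0>0$ such that no algorithm solves unique instances with $s$ clauses in time $O(2^{\eta_0s})$.

Calabro *et al.* (2008) prove this with the number $v$ of variables in place of $s$. The clause version follows from the sparsification lemma (Impagliazzo *et al.*, 2001). For every $\varepsilon>0$, that lemma writes a 3-CNF formula, in time $2^{\varepsilon v}\mathrm{poly}(v)$, as an equivalent disjunction of at most $2^{\varepsilon v}$ 3-CNF formulas with $O_\varepsilon(v)$ clauses each. If the original has exactly one solution, so does one of these formulas.

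**(F3)** Let finitely many bad events be determined by independent random variables, and let $0<\rho<1$. Suppose that each event shares variables with at most $d$ others and has probability at most $\rho(1-\rho)^d$. Sample all the variables, and repeatedly resample the variables of a bad event that holds, until none holds. Then each event is resampled at most $\rho/(1-\rho)$ times in expectation (Moser and Tardos, 2010).

Let $\psi$ have $s$ clauses and exactly one satisfying assignment. By Theorem 3, exactly one model fits $A$. Under every labeling of its genes by $\{1,\dots,n\}$, this model belongs to $\mathcal P_n$, and its pair data are known from $A$. We will use a learner to find its graph, read off the assignment and check it against $\psi$. We always stop the learner when it exceeds its time bound. Formulas of bounded size are solved directly, so $n$ may be assumed large.

**Part (a).** Put $D=20N$ and $n=D^5$, and compute the learner's fixed design of $m\le10^{-6}n^3$ experiments. We look for a labeling under which no experiment exposes a constraint.

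Give every core gene an independent uniform label in $\{1,\dots,n\}$. The bad event for $C$ is that the labels of some three genes of $K_C$ form a three-element experiment of the design. Its probability is at most

$$\binom{31}{3}\frac{6m}{n^3}<0.027<\frac1{10}\Big(\frac9{10}\Big)^9 .$$

By Proposition 3, (F3) applies with $\rho=1/10$ and $d=9$. There are at most $N/10$ constraints, so the expected total number of labels drawn is at most $N+31N/90<2N$. By Markov's inequality, the procedure finishes within $D$ draws with probability at least $9/10$. We abort if it does not.

Regard the $D$ labels as drawn independently in advance. The probability that two coincide is at most $D^2/n$. The probability that they contain some experiment with four or more genes is at most $m(D/n)^4\le D^4/n$. These two bounds sum to less than $1/10$.

With probability at least $4/5$, we thus obtain distinct labels such that every experiment inside the core has at most three genes, and no triple experiment lies in a cell. Give the unused labels to $W$. No constraint is exposed, so Proposition 3 computes all responses without knowledge of the solution.

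The design is fixed, so the labeling is independent of the learner's random choices. The learner therefore returns the graph with conditional probability at least $2/3$. The overall success probability is at least $8/15$, and the running time is polynomial in $s$. By (F1), NP = RP.

**Parts (b) and (c).** Let $n\ge532s$, so that $N\le n/4$. Run the learner until it lists its at most $m=m(n)$ experiments. Independently, label the genes by a uniformly random bijection.

Fix a constraint $C$ and an experiment $X$ of size $j\ge3$. Three specified elements of $X$ all lie in $K_C$ with probability at most $(31/n)^3$. Given this, the other $j-3$ elements all lie in the core with probability at most $4^{3-j}$. Hence

$$\Pr[X\text{ exposes }C]\le\binom j3\,4^{3-j}\Big(\frac{31}{n}\Big)^3\le\Big(\frac{31}{n}\Big)^3.\tag{8}$$

The last inequality holds because $\binom{j+1}3/\binom j3=(j+1)/(j-2)\le4$ for $j\ge3$.

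Call a variable exposed if it occurs in a constraint exposed by some experiment. There are at most $7s$ constraints, each with at most three variables. By (8), the expected number of exposed variables is at most $21\cdot31^3\,sm/n^3$. By Markov's inequality, with probability at least $5/6$ their number is at most

$$h=4\cdot10^6\,\frac{sm}{n^3}.$$

We abort if there are more.

Enumerate all assignments to the exposed variables, discarding those that violate an exposed constraint. For each remaining assignment, compute responses by the procedure of Proposition 3 and continue the learner from its saved state, using the same random bits each time. Check every resulting assignment against $\psi$.

One of the enumerated assignments agrees with the true solution and yields the true responses. For every labeling, the learner succeeds on the true responses with probability at least $2/3$. The reduction therefore succeeds with probability at least $2/3-1/6=1/2$. If the learner runs in time $t(n)$, we have solved unique instances in time

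$$2^{h}\,t(n)\,\mathrm{poly}(n).\tag{9}$$

For (b), choose an integer $k\ge\max(1,1/\varepsilon)$ and put $n=(532s)^k$. Then $h=O(sn^{-\varepsilon})=O(1)$, so (9) is polynomial in $s$. By (F1), NP = RP.

For (c), put $n=532s$ and choose $\gamma,\delta>0$ with $4\cdot10^6\gamma+532\delta<\eta_0$. If $m\le\gamma n^3$ and $t(n)=O(2^{\delta n})$, then (9) is $O(2^{\eta_0s})$, contradicting (F2). ∎
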